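\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptions}[theorem]{Assumptions}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}

\title{Non-Degenerate Critical Points of Deep and Wide\\ Neural Networks: A Short Proof of Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Hein studied networks that are trained on $N$ samples and have a hidden layer with at least $N-1$ units. Their main theorem says that a critical point is a global minimum if a certain block of the Hessian is non-singular and the upper weight matrices have full column rank. We prove this theorem using only elementary differentiation and linear algebra. The original proof perturbs the critical point until the features of the wide layer have full rank. We show that the Hessian condition already forces full rank, so that nothing needs to be perturbed. The argument works for every non-decreasing $C^2$ activation function and arbitrary training data.
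\end{abstract}

\section{Introduction}

Local search often trains large neural networks to optimality even though the objective is not convex. A well-known result in this direction is Theorem 3.8 of \citet{NH17}. It gives conditions under which a critical point of a network with one wide hidden layer is a global minimum.

Almost all of the work in its proof concerns one possibility, namely that the feature matrix $A$ of the wide layer is rank deficient at the critical point. This case is handled with an explicit construction of weights, the theory of real analytic functions, and the implicit function theorem.

In this paper we show that the case never occurs. The gradient with respect to the layer after the wide one has the form $A^T\Delta$, and $A$ does not depend on the variables in which the Hessian is taken. A linear relation among the columns of $A$ would therefore give a linear relation among the rows of the Hessian. So the columns of $A$ are independent, and since $A$ has at least as many columns as rows, it is invertible. Backpropagation then finishes the proof.

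\section{Feedforward Neural Networks and Backpropagation}

The rows of $X\in\RR^{N\times d}$ and $Y\in\RR^{N\times m}$ are the training inputs and targets. The network has layers of widths $n_0=d,n_1,\dots,n_L=m$, and its parameters are $\theta=(W_p,b_p)_{p=1}^L$ with $W_p\in\RR^{n_{p-1}\times n_p}$ and $b_p\in\RR^{n_p}$. Let $U_p$ be the matrix $W_p$ with the row $b_p^T$ appended. Starting from $F_0=X$, the network computes
\[
G_p=F_{p-1}W_p+\ones_Nb_p^T=[F_{p-1},\ones_N]\,U_p,\qquad F_p=\sigma(G_p),
\]
where scalar functions act on each entry. For a loss $\ell:\RR\to\RR$ the objective is
\begin{equation}\label{eq:obj}
\Phi(\theta)=\sum_{i=1}^N\sum_{j=1}^m \ell\big((F_L-Y)_{ij}\big).
\end{equation}
Let $\Delta_p,E_p\in\RR^{N\times n_p}$ be the gradients of the objective with respect to $G_p$ and $F_p$, and let $\circ$ be the entrywise product. We record the usual backpropagation formulas.

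\begin{lemma}\label{lem:bp}
If $\sigma,\ell\in C^1(\RR)$, then at every $\theta$ we have $E_L=\ell'(F_L-Y)$ and
\begin{align}
\nabla_{U_p}\Phi&=[F_{p-1},\ones_N]^T\Delta_p &&(1\le p\le L),\label{eq:U}\\
\Delta_p&=\sigma'(G_p)\circ E_p &&(1\le p\le L),\label{eq:sigma}\\
E_p&=\Delta_{p+1}W_{p+1}^T &&(1\le p<L).\label{eq:W}
\end{align}
\end{lemma}
\begin{proof}
Apply the chain rule in turn to \eqref{eq:obj}, to $G_p=[F_{p-1},\ones_N]U_p$, to $F_p=\sigma(G_p)$, and to $G_{p+1}=F_pW_{p+1}+\ones_Nb_{p+1}^T$.
\end{proof}

\section{Main Result}

We describe the existing proof and related observations before stating the theorem. Our proof is in Section~\ref{sec:proof}.

\subsection{Previous Work}\label{sec:prev}

Suppose that $\sigma'>0$ and that $\Delta_p=0$ at some layer. If the weight matrices above that layer have full column rank, then \eqref{eq:sigma} and \eqref{eq:W} carry the zero up to the output. This argument is due to \citet{GT92}, and we use it as well. \citet[Lemma 3.5]{NH17} start it after a hidden layer $k$ with $\rank[F_k,\ones_N]=N$. To obtain this rank condition they take four further steps:
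\begin{enumerate}
\item They construct weights for which the rank is $N$, through the asymptotics of a determinant. Bounded and unbounded activations are treated separately.
\item They use analyticity to deduce that the rank is $N$ outside a null set.
\item They perturb the lower layers out of this null set, and use the implicit function theorem to keep the gradient of layer $k+1$ equal to zero.
\item They pass to the limit along the resulting sequence of global minima.
\end{enumerate}
Lemma~\ref{lem:key} below replaces all four steps.

We know of no other proof of the theorem. The exposition of \citet{G19} follows the same route, and generic rank arguments also underlie the related results of \citet{NH18} and \citet{LDS18}. Width alone does not suffice, as wide networks can have suboptimal local minima \citep{PS21,DLS19}.

It is well known that redundant units create flat directions \citep{FA00}. \citet{P18} obtain zero Hessian eigenvalues at minima by counting the parameters of one layer, and \citet{C20} counts flat directions at critical points of very wide networks. \citet{S18} argues from the form of the Hessian at interpolating minima that the non-degeneracy hypothesis of Nguyen and Hein is hard to satisfy. Lemma~\ref{lem:key} uses this familiar link between redundancy and degeneracy in the contrapositive. Our contribution is to observe that it proves the theorem.

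\subsection{Statement and Discussion}

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}
\item $\sigma\in C^2(\RR)$ is non-decreasing.
\item $\ell\in C^2(\RR)$, and every zero of $\ell'$ is a global minimizer of $\ell$.
\end{enumerate}
\end{assumptions}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass}, let $1\le k\le L-1$ and $n_k\ge N-1$. Let $\theta^*=(W_p^*,b_p^*)_{p=1}^L$ be a critical point of $\Phi$ with the following properties.
\begin{enumerate}
\item For some $\I\subseteq\{k+1,\dots,L\}$ containing $k+1$, the Hessian $H$ of $\Phi$ at $\theta^*$ with respect to $(W_p,b_p)_{p\in\I}$ is non-singular.
\item $\rank W_p^*=n_p$ for $k+2\le p\le L$.
\end{enumerate}
Then $\theta^*$ is a global minimum of $\Phi$.
\end{theorem}

This is Theorem 3.8 of \citet{NH17} under weaker assumptions. They also require that the samples are distinct, that the minimum is attained, and that $\sigma$ is analytic, strictly increasing, and either bounded or subject to growth conditions.

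Their proof uses $\sigma'>0$. This holds for the sigmoid, $\tanh$ and softplus, but does not follow from their assumptions, which allow $\sigma(t)=\tanh(t^3)$. For this activation, $W_L=0$ and $b_L=0$ give a critical point whatever the features and targets are, so full rank of the features does not by itself imply optimality. To prove the theorem as stated, we therefore also treat activations whose derivative has zeros.

\section{Proof of Main Result}\label{sec:proof}

Freeze all layers outside $\I$ at their values in $\theta^*$, and collect the remaining parameters in a vector $v$. For a matrix-valued $C^1$ function $M$ of $v$, we write $M^*$ for its value and $DM$ for its derivative at the critical point $v^*$. Thus $DM$ is a linear map that sends a direction $u$ to a matrix $DM[u]$ of the same size as $M$. The layers $1,\dots,k$ are frozen, so
\[
A=[F_k,\ones_N]\in\RR^{N\times(n_k+1)}
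\]
does not depend on $v$.

\begin{lemma}\label{lem:key}
Let $n_k\ge N-1$, and let the critical point satisfy condition 1. Then $A$ is square and invertible, $\Delta_{k+1}^*=0$, and $D\Delta_{k+1}$ is onto.
\end{lemma}
\begin{proof}
By \eqref{eq:U} we have $\nabla_{U_{k+1}}\Phi=A^T\Delta_{k+1}$ for all $v$, and hence
\begin{equation}\label{eq:DU}
D(\nabla_{U_{k+1}}\Phi)=A^T\,D\Delta_{k+1}.
\end{equation}
The left side is a block of rows of the invertible matrix $H$, so it is onto $\RR^{(n_k+1)\times n_{k+1}}$. Therefore $A^T$ has rank $n_k+1$. It has only $N\le n_k+1$ columns, so it is square and invertible. Cancelling $A^T$ in $A^T\Delta_{k+1}^*=0$ and in \eqref{eq:DU} gives the other two claims.
\end{proof}

It remains to show that $E_L^*=\ell'(F_L^*-Y)$ is zero. Then every summand of \eqref{eq:obj} equals $\min\ell$, and $\theta^*$ is a global minimum. For the usual activations this is immediate.

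\begin{proof}[Proof of Theorem~\ref{thm:main} for the case $\sigma'>0$]
If $\Delta_p^*=0$, then $E_p^*=0$ by \eqref{eq:sigma}. If $E_p^*=0$ and $k<p<L$, then $\Delta_{p+1}^*=0$ by \eqref{eq:W} and condition 2. Starting from $\Delta_{k+1}^*=0$, we reach $E_L^*=0$.
\end{proof}

In general we run the same induction and carry the surjectivity along.

\begin{proof}[Proof of Theorem~\ref{thm:main} for the general case]
Suppose that $\Delta_p^*=0$ and that $D\Delta_p$ is onto, as Lemma~\ref{lem:key} shows for $p=k+1$.

By \eqref{eq:sigma}, each entry of $\Delta_p$ is a product $se$ of an entry $s$ of $\sigma'(G_p)$ and an entry $e$ of $E_p$. If $s^*=0$, then $v^*$ minimizes the non-negative function $s$, so $Ds=0$ and $D(se)=0$. This is impossible because $D\Delta_p$ is onto. So $\sigma'(G_p^*)$ has no zero entry, which gives $E_p^*=0$. The product rule now yields
\begin{equation}\label{eq:Dsigma}
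D\Delta_p=\sigma'(G_p^*)\circ DE_p,
\end{equation}
and thus $DE_p$ is onto.

If $p=L$, we are done. Otherwise the map $Z\mapsto Z(W_{p+1}^*)^T$ is injective by condition 2. Hence \eqref{eq:W} gives $\Delta_{p+1}^*=0$, and the product rule yields
\begin{equation}\label{eq:DW}
DE_p=(D\Delta_{p+1})(W_{p+1}^*)^T.
\end{equation}
Given $Z\in\RR^{N\times n_{p+1}}$, choose $u$ with $DE_p[u]=Z(W_{p+1}^*)^T$. By injectivity, $D\Delta_{p+1}[u]=Z$. So $D\Delta_{p+1}$ is onto, which completes the induction.
\end{proof}

\section{Relaxing the Condition on the Weight Matrices}

The proof of the main theorem is complete, and this section records a by-product. Condition 2 implies that the widths do not increase from layer $k+1$ on. \citet{G19} conjectured, for local minima, that this pyramidal shape could replace condition 2. In the present setting this is true for all critical points.

\begin{theorem}\label{thm:rank}
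Theorem~\ref{thm:main} remains true if condition 2 is replaced by $n_{k+1}\ge\dots\ge n_L$. Moreover, the hypotheses of either version force
\[
n_k=N-1,\qquad n_{k+1}=\dots=n_L,\qquad \I=\{k+1\}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:key} gives $n_k=N-1$. We show by induction on $p=k+1,\dots,L-1$ that $p+1\notin\I$ and that $W_{p+1}^*$ is square and invertible. Then condition 2 holds and all claims follow.

Assume that $W_{k+2}^*,\dots,W_p^*$ are invertible. The induction in Section~\ref{sec:proof} uses condition 2 only for these matrices to show that $DE_p$ is onto. By \eqref{eq:DU}, \eqref{eq:Dsigma} and \eqref{eq:DW}, it also gives a linear bijection $T$ with $D(\nabla_{U_{k+1}}\Phi)[u]=T(DE_p[u])$ for all $u$.

Suppose that $p+1\in\I$. Since $H$ and $T$ are invertible, there is a direction $u$ for which $DE_p[u]$ is the all-ones matrix and $D(\nabla_{b_{p+1}}\Phi)[u]=0$. By \eqref{eq:U} and \eqref{eq:W}, we have for all $v$
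\[
E_p^T\ones_N=W_{p+1}\Delta_{p+1}^T\ones_N=W_{p+1}\nabla_{b_{p+1}}\Phi.
\]
Differentiate at $v^*$ along $u$. The left side gives $N\ones_{n_p}$. The right side gives zero, because $\nabla_{b_{p+1}}\Phi$ and its derivative along $u$ both vanish. This contradiction shows that $p+1\notin\I$.

Thus $W_{p+1}$ is frozen, and differentiating \eqref{eq:W} gives \eqref{eq:DW}. As $DE_p$ is onto, $W_{p+1}^*$ has rank $n_p$. It has only $n_{p+1}\le n_p$ columns, so it is square and invertible.
\end{proof}

The hypotheses can be met at every depth $L\ge2$. Take $X=(0,1)^T$, all widths equal to one, $\sigma=\tanh$ and the squared loss. Set all weights to one and all biases to zero, and let $Y$ be the resulting output. For any $1\le k<L$, the Jacobian $J$ of $F_L$ with respect to $U_{k+1}$ is a positive diagonal matrix times the invertible matrix $A$. For $\I=\{k+1\}$, the Hessian $H=2J^TJ$ is therefore non-singular.

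\section{Discussion}

The theorem of Nguyen and Hein follows from differentiating the backpropagation formulas once. The layers up to the wide one enter only through the constant matrix $A$, so they could be replaced by any feature map.

The proof also shows the limits of the theorem. If $n_k\ge N$, then no critical point satisfies condition 1, and statements about such layers must allow for a singular Hessian. There the generic rank result of \citet[Lemma 4.4]{NH17}, which we neither use nor reprove, retains its independent value.

\begin{thebibliography}{99}

\bibitem[Cooper(2020)]{C20}
Y.~Cooper. The critical locus of overparameterized neural networks. arXiv:2005.04210, 2020.

\bibitem[Ding et~al.(2019)]{DLS19}
T.~Ding, D.~Li, and R.~Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.

\bibitem[Fukumizu and Amari(2000)]{FA00}
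K.~Fukumizu and S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 13(3):317--327, 2000.

\bibitem[Golikov(2019)]{G19}
E.~Golikov. An essay on optimization mystery of deep learning. arXiv:1905.07187, 2019.

\bibitem[Gori and Tesi(1992)]{GT92}
M.~Gori and A.~Tesi. On the problem of local minima in backpropagation. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 14(1):76--86, 1992.

\bibitem[Li et~al.(2018)]{LDS18}
D.~Li, T.~Ding, and R.~Sun. On the benefit of width for neural networks: Disappearance of bad basins. arXiv:1812.11039, 2018.

\bibitem[Nguyen and Hein(2017)]{NH17}
Q.~Nguyen and M.~Hein. The loss surface of deep and wide neural networks. In \emph{ICML}, 2017. arXiv:1704.08045.

\bibitem[Nguyen and Hein(2018)]{NH18}
Q.~Nguyen and M.~Hein. Optimization landscape and expressivity of deep CNNs. In \emph{ICML}, 2018. arXiv:1710.10928.

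\bibitem[Petzka and Sminchisescu(2021)]{PS21}
H.~Petzka and C.~Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1812.06486.

\bibitem[Poggio et~al.(2018)]{P18}
T.~Poggio et~al. Theory of deep learning III: Explaining the non-overfitting puzzle. arXiv:1801.00173, 2018.

\bibitem[Shen(2018)]{S18}
H.~Shen. Towards a mathematical understanding of the difficulty in learning with feedforward neural networks. In \emph{CVPR}, 2018. arXiv:1611.05827.

\end{thebibliography}
\end{document}
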